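# DIMENSION-FREE BOUNDS ON THE NUMBER OF SCENARIOS IN SELECTIVE MOMENT MATCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tchakaloff's theorem matches $N$ prescribed moments of a distribution with $N+1$ scenarios, a number that grows with the dimension. We give bounds that depend only on how the prescribed moments overlap. Suppose that the moments have order at most $d$, that each variable occurs in at most $\Delta$ of them, and that every set of $s$ variables supports at most $\rho s$ of them. For every distribution on the cube $[-1,1]^n$, however dependent its components, $O_d(\varepsilon^{-2}\log 2\Delta)$ equally likely scenarios in the cube match all these moments to within $\varepsilon$. If the conditional density of each component given the others is at most $M$, then $O_{d,M}(\rho^4\log 2\Delta)$ such scenarios match them exactly. The exponent $4$ improves to $2$ when the components are conditionally independent given a latent factor, with conditional densities at most $M$. On unbounded boxes the bound holds with exponent $8$ if the marginal moments of order $2d$ are at most one. The three bounds on the cube are shown to be optimal up to constant factors when $d\ge2$, $M\ge8$, and $\Delta$ exceeds a fixed power of $1/\varepsilon$ or $\rho$, respectively. The main tool is a rounding procedure in which all variables follow one random walk, each removing a single direction from every step.

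## 1. Introduction

A stochastic program $\min_{u}\mathbb E f(u,\xi)$ is usually solved after the law $\mu$ of the random vector $\xi\in\Xi\subseteq\mathbb R^n$ has been replaced by finitely many scenarios:

$$\mathbb E f(u,\xi)\approx\sum_{k=1}^K w_k f(u,x_k). \tag{1}$$

The cost of the resulting problem grows with $K$, and positive weights are needed to preserve convexity. In high dimensions one cannot afford to make (1) exact for all polynomials of a given degree. Mehrotra and Papp [15] therefore proposed *selective* moment matching, in which exactness is required only for monomials whose variables interact in the objective function.

**Definition 1** (matching formula). Let $\Lambda$ be a set of $N\ge1$ nonzero multi-indices $\alpha\in\mathbb N^n$ of order $|\alpha|\le d$. A formula with nodes $x_1,\dots,x_K$ and weights $w_1,\dots,w_K$ *matches* $\Lambda$ if $\sum_k w_k=1$ and $\sum_k w_kx_k^\alpha=\mathbb E\xi^\alpha$ for every $\alpha\in\Lambda$. It is *positive* if its weights are positive, and *interior* if its nodes belong to $\Xi$.

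The method of [15] produces a positive interior formula with at most $N+1$ nodes. If every variable is involved, this bound is at least $n/d$, however sparse the interactions are. We show that, under a mild regularity condition, the right measure of the size of the problem is given by two other quantities.

**Definition 2** (degree and density). The *degree* $\Delta$ of $\Lambda$ is the largest number of its monomials that contain one variable. Its *density* $\rho$ is the smallest integer such that

$$\#\{\alpha\in\Lambda:\operatorname{supp}\alpha\subseteq S\}\le\rho|S|\qquad\text{for every }S\subseteq\{1,\dots,n\}.$$

Always $1\le\rho\le\Delta\le N$. For the monomials $x_j^ax_{j+1}^b$ with $a+b\le d$, which are used in [15, Section 5.4], we have $\Delta\le d^2$ in every dimension. The degree is likewise bounded for interactions along any network of bounded vertex degree.

The paper makes three contributions. The first concerns approximate matching, and makes no assumption on the distribution. Consider any family of functions on a product space, each bounded by one and depending on at most $d$ variables, with each variable used at most $\Delta$ times. We show that $K$ equally likely scenarios integrate all of them with error $O(d\sqrt{\log(2d\Delta)/K})$ (Theorem 5). For independent variables a bound of this type follows from the Lovász local lemma. Here no independence is required.

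The second concerns exact matching. If $\Xi$ is a box in $[-1,1]^n$, and the conditional density of each component given the others is at most $M$, then

$$K=O_{d,M}(\rho^4\log 2\Delta) \tag{2}$$

equally likely scenarios in $\Xi$ match $\Lambda$ (Theorem 8). Thus, for fixed $d$ and $M$, moment sets of bounded degree need only a bounded number of scenarios. The theorem also has versions for factor models and for unbounded distributions.

The third is a lower bound. For $\rho\ge24$ and $\Delta\ge\rho^{18}$, the order of (2) cannot be improved, already for $d=2$ and $M=8$, even with unequal positive weights and nodes outside $\Xi$ (Theorem 10). In particular, counting equations and unknowns, which suggests that about $\rho$ scenarios should suffice, gives the wrong answer.

Section 2 reviews related work. Approximate matching is treated in Section 3, exact matching in Section 4, and lower bounds in Section 5. Logarithms are natural.

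## 2. Earlier work on selective moment matching

### 2.1. Formulas of Tchakaloff type

The bound $N+1$ comes from Tchakaloff's theorem and its extensions [19, 4]; see [15, Theorem 10] for arbitrary sets of moments. Koller and Megiddo [9] use the same linear programming argument to construct small sample spaces. Recent constructions from random nodes appear in [5, 16]. These results do not exploit the pattern in which variables occur in the constraints.

Other methods move the nodes, as in the heuristic of Høyland, Kaut and Wallace [7] and in designed quadrature [8]. The last step of our construction is a Newton-type correction of this kind. The difficulty is to find a starting formula of bounded size from which the correction succeeds.

### 2.2. Independent components

For product measures, formulas much smaller than Tchakaloff's are known from the work of Schulman [18] and Kuperberg [10]. As a simple example, [15] uses 2086 scenarios for the monomials $x_j^ax_{j+1}^b$, $a+b\le6$, of the uniform distribution on $[0,1]^{100}$. Sixteen suffice: take the product of two four-point Gaussian formulas, and copy its first coordinate to the odd positions and its second to the even positions. Such constructions rely on independence, as does the local lemma [6].

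Without independence, Monte Carlo sampling and a union bound give error $O(\sqrt{\log(2N)/K})$ for $N$ bounded functions. The dependence on $N$ cannot be removed by selecting the sample points more carefully. Indeed, let $\omega$ be uniform on a set of $2K$ elements, and let the components of $\xi$ be the indicators of the events $\omega\in S$, for all subsets $S$ of size $K$. Any $K$ points of the support vanish together in some component, although every component has mean $1/2$. Our scenarios are therefore assembled from the coordinates of different sample points.

### 2.3. Discrepancy and dimension reduction

Reducing a sample by repeated halving is a standard use of discrepancy theory [14]. Rounding by a constrained random walk is due to Bansal [2] and to Lovett and Meka [13]. Steps orthogonal to the gradient of an exponential potential are used by Levy, Ramadas and Rothvoss [12]. We use all three ideas. The new element is that every variable has its own walk, and the walks of interacting variables are kept close together.

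Our lower bounds use the counting argument of Larsen and Nelson [11] for the Johnson–Lindenstrauss lemma; see also [1]. Local forms of that lemma are studied in [3, 17]. They concern distances between nearby points of a Euclidean space, rather than joint distributions of selected variables.

## 3. Approximate matching for arbitrary distributions

To halve a set of scenarios, we arrange them in pairs and let every variable choose one member of each pair. The choices of a variable must be balanced for the functions in which it occurs. They must also agree, on most pairs, with the choices of the variables with which it interacts.

We formalize this as follows. Let $H$ be a graph on $\{1,\dots,n\}$. For each vertex $j$, let $\mathcal A_j$ be a finite family of vectors in $[-1,1]^K$. Let $L\ge2$ satisfy

$$\deg(j)+|\mathcal A_j|\le L\qquad\text{for every }j.$$

A component of a vector in $[-1,1]^K$ is *fractional* if it differs from $\pm1$.

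**Lemma 3** (partial rounding). *Let $A\ge1000\log L$, and let $y_1,\dots,y_n\in[-1,1]^K$ have at most $A$ fractional components each. Then there are $y'_1,\dots,y'_n\in[-1,1]^K$, with at most $A/2$ fractional components each, such that*

$$|\langle a,y'_j-y_j\rangle|\le50\sqrt{A\log L}\qquad\text{for all }j\text{ and }a\in\mathcal A_j,\tag{3}$$

$$\|y'_i-y'_j\|_1\le\|y_i-y_j\|_1+50\sqrt{A\log L}\qquad\text{for every edge }ij.\tag{4}$$

*Proof.* We first introduce a smooth substitute for the distance. Put $\delta=A^{-1/2}$, and

$$\varphi(s)=\sqrt{s^2+\delta^2},\qquad \psi(s)=\varphi(1-s)+\varphi(1+s),\qquad \Phi(s,t)=\varphi(s-t)-\psi(s)-\psi(t)+4.$$

Then $0<\varphi''\le1/\delta$, and on $[-1,1]^2$,

$$|s-t|-4\delta\le\Phi(s,t)\le|s-t|+\delta,\qquad|\partial_1\Phi|\le2.\tag{5}$$

The vectors $y_j$ will move in small steps $z_j$. At any time, vertex $j$ has a list of vectors $g_{j\ell}$, consisting of the following vectors and their negatives:

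- the members of $\mathcal A_j$;
- the current vector $y_j$;
- for each neighbor $i$, the current vector $(\partial_1\Phi(y_{jk},y_{ik}))_{k=1}^K$.

The list has at most $2(L+1)\le L^3$ entries. For each entry $\ell$, the vertex keeps the running sum $R_{j\ell}$ of the numbers $\langle g_{j\ell},z_j\rangle$. Set $\lambda=\sqrt{(\log L)/A}$, let $h$ be the reciprocal of a large integer, and run Algorithm 1.

> **Algorithm 1: Simultaneous partial rounding**
>
> Set all $R_{j\ell}=0$, and repeat the following $4/h^2$ times.
>
> 1. Move every component that is within $h\sqrt K$ of $1$ or $-1$ to that endpoint.
> 2. For each $j$, form the probability weights $\pi_{j\ell}\propto\exp(\lambda R_{j\ell})$. Let $P_j$ be the orthogonal projection onto the vectors that are supported on the fractional components of $y_j$ and are orthogonal to $\sum_\ell\pi_{j\ell}g_{j\ell}$.
> 3. Draw one uniform random vector $\sigma\in\{-1,1\}^K$, and put $z_j=hP_j\sigma$ for all $j$.
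> 4. Add $\langle g_{j\ell},z_j\rangle$ to every $R_{j\ell}$. Then add $z_j$ to every $y_j$.

Since $\|z_j\|_2\le h\sqrt K$, the vectors remain in the cube. A component that equals $\pm1$ never moves again. Let $y'_j$ be the final vectors.

We let $h\to0$ with all other data fixed. Constants in $O(\cdot)$ may depend on these data, and $o(1)$ denotes a quantity tending to zero in probability. Three kinds of terms are negligible. Line 1 moves each component at most once, so its total effect is $O(h)$. Third-order Taylor remainders are $O(h^3)$ per step, hence $O(h)$ in total. Finally, a sum of second-order terms differs from the sum of their conditional expectations by a martingale with $4/h^2$ increments of size $O(h^2)$. Its variance is $O(h^2)$, so it is $o(1)$. Only finitely many such quantities occur, so they are simultaneously small with probability tending to one.

*The running sums.* Let $\Psi_j=\lambda^{-1}\log\sum_\ell\exp(\lambda R_{j\ell})$. Its first-order change in a step is $\sum_\ell\pi_{j\ell}\langle g_{j\ell},z_j\rangle$, which is zero by the choice of $P_j$. Its second-order change is at most $\frac\lambda2\sum_\ell\pi_{j\ell}\langle g_{j\ell},z_j\rangle^2$. Conditionally on the past,

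$$\mathbb E\langle g_{j\ell},z_j\rangle^2=h^2\|P_jg_{j\ell}\|_2^2\le4Ah^2.$$

The list is closed under negation, and initially $\Psi_j\le3\lambda^{-1}\log L$. At termination, therefore,

$$\max_\ell|R_{j\ell}|\le\Psi_j\le\frac{3\log L}{\lambda}+8\lambda A+o(1)=11\sqrt{A\log L}+o(1).\tag{6}$$

This gives (3).

*The distances.* Fix an edge $ij$, and consider $\sum_k\Phi(y_{ik},y_{jk})$. Since $\Phi$ is symmetric, its accumulated first-order change is a running sum of $i$ plus a running sum of $j$. Both are bounded by (6). The second-order contribution of component $k$ in one step is

$$\tfrac12\left[\varphi''(y_{ik}-y_{jk})(z_{ik}-z_{jk})^2-\psi''(y_{ik})z_{ik}^2-\psi''(y_{jk})z_{jk}^2\right].\tag{7}$$

If $y_{jk}=\pm1$, then $z_{jk}=0$ and $\varphi''(y_{ik}\mp1)\le\psi''(y_{ik})$, so (7) is nonpositive. The same holds if $y_{ik}=\pm1$.

On the fractional components of $y_j$ we have $z_{jk}=h(\sigma_k-q_{jk}\langle q_j,\sigma\rangle)$, where $q_j$ is a unit vector or zero, determined before $\sigma$ is drawn. If component $k$ is fractional at both vertices, the common term $\sigma_k$ cancels in $z_{ik}-z_{jk}$. Hence the sum of (7) over all $k$ is at most

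$$\frac{h^2}{\delta}\left(\langle q_i,\sigma\rangle^2+\langle q_j,\sigma\rangle^2\right),$$

whose conditional expectation is at most $2h^2/\delta$. Over the whole run these terms contribute at most $8/\delta+o(1)$.

At most $2A$ of the pairs $(y_{ik},y_{jk})$ ever move. By (5), the increase in $\|y_i-y_j\|_1$ is therefore at most

$$22\sqrt{A\log L}+8/\delta+10A\delta+o(1)=22\sqrt{A\log L}+18\sqrt A+o(1).$$

This gives (4).

*The fractional components.* Suppose that $y'_j$ has more than $A/2$ fractional components. Then $P_j$ had rank at least $A/2-1$ in every step. A step increases $\|y_j\|_2^2$ by $2\langle y_j,z_j\rangle+\|z_j\|_2^2$, and the conditional expectation of $\|z_j\|_2^2$ is $h^2\operatorname{rank}P_j$. By (6), the total increase is at least

$$2A-4-22\sqrt{A\log L}-o(1).$$

The total increase cannot exceed $A$, whereas $2A-4-22\sqrt{A\log L}>A$ by the assumption on $A$. Thus all the assertions hold together with probability tending to one. □

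The size of the graph affects only how small $h$ must be. It does not enter the bounds, because the first-order fluctuation of each $\Psi_j$ vanishes identically.

**Lemma 4** (full rounding). *There is an absolute constant $C_0$ with the following property. There are $\chi_1,\dots,\chi_n\in\{-1,1\}^K$ such that $|\langle a,\chi_j\rangle|\le C_0\sqrt{K\log L}$ for all $j$ and $a\in\mathcal A_j$, and $\|\chi_i-\chi_j\|_1\le C_0\sqrt{K\log L}$ for every edge $ij$.*

*Proof.* Start from $y_j=0$, and apply Lemma 3 with $A=K,K/2,K/4,\dots$ as long as $A\ge1000\log L$. The errors form a geometric series. Each vector is left with at most $\min(K,1000\log L)\le\sqrt{1000K\log L}$ fractional components, which we round arbitrarily. □

**Theorem 5** (approximate matching). *Let $\mu$ be any probability measure on a product $\Omega=\Omega_1\times\dots\times\Omega_n$ of measurable spaces. Let $\mathcal F$ be a finite family of measurable functions $\Omega\to[-1,1]$. Suppose that each function depends on at most $d$ coordinates, and that each coordinate is used by at most $\Delta$ functions. Then for every $K\ge1$ there are $x_1,\dots,x_K\in\Omega$ such that*

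$$\left|\frac1K\sum_{k=1}^Kf(x_k)-\int f\,d\mu\right|\le Cd\sqrt{\frac{\log(2d\Delta)}K}\qquad\text{for every }f\in\mathcal F,$$

*where $C$ is an absolute constant.*

*Proof.* Suppose that we have $2T$ points, arranged in pairs $x_k^+,x_k^-$, $k=1,\dots,T$. Join two coordinates in $H$ if some function uses both. For each $f$ that uses coordinate $j$, include in $\mathcal A_j$ the vector

$$a_f=\left(\tfrac12\big(f(x_k^+)-f(x_k^-)\big)\right)_{k=1}^T.$$

Apply Lemma 4 with $T$ in place of $K$ and $L=2d\Delta$. Define $x_k$ by taking its $j$th coordinate from $x_k^+$ if $\chi_{jk}=1$, and from $x_k^-$ otherwise.

Fix $f$ and a coordinate $j$ that it uses. If all coordinates used by $f$ make the same choice for pair $k$, then

$$f(x_k)=\tfrac12\big(f(x_k^+)+f(x_k^-)\big)+\chi_{jk}a_{fk}.$$

There are at most $\frac12(d-1)C_0\sqrt{T\log L}$ other indices $k$, and for each of them the two sides differ by at most $2$. Thus passing from the $2T$ old points to the $T$ new ones changes the average of $f$ by at most $C_0d\sqrt{(\log L)/T}$.

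By the law of large numbers, for some $p$ there are $2^pK$ points that integrate every $f\in\mathcal F$ with error at most $K^{-1/2}$. Halve this set $p$ times, and sum the errors over $T=2^{p-1}K,\dots,2K,K$. □

## 4. Exact matching

From now on $\Xi=I_1\times\dots\times I_n$ is a *box*, that is, a product of closed intervals, possibly unbounded.

Exact matching with few scenarios requires some regularity. For example, let $\Xi=[-1,1]^n$, let $\xi_j\in\{-1,1\}$, and choose the probabilities $p_j=\mathbb P(\xi_j=1)$ so that $1,p_1,\dots,p_n$ are linearly independent over $\mathbb Q$. A positive interior formula matching all $x_j$ and $x_j^2$ has its nodes at vertices of the cube. Each of $1,p_1,\dots,p_n$ is then a sum of some of its weights. Hence $K\ge n+1$, although $\Delta=2$.

**Definition 6** (diffuse distribution). Let $M\ge1$. The random vector $\xi$ is *$M$-diffuse* if, for every $j$, the conditional law of $\xi_j$ given the other components almost surely has a density bounded by $M$.

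This condition permits strong dependence at long range. It holds for an arbitrary random vector after the addition of independent noise whose components are independent and have densities at most $M$. It holds for a normal distribution whose inverse covariance matrix has diagonal entries at most $2\pi M^2$.

We consider $M$-diffuse vectors $\xi\in\Xi$ in three settings.

- **(a)** $\Xi\subseteq[-1,1]^n$.
- **(b)** $\Xi\subseteq[-1,1]^n$, and the components of $\xi$ are conditionally independent given some random element $\zeta$, with conditional densities at most $M$.
- **(c)** $\Xi$ is any box, and $\mathbb E|\xi_j|^{2d}\le1$ for every $j$.

Setting (b) is a special case of (a), which is a special case of (c). Rescaling individual variables changes $M$ but not the matching problem.

By Definition 2 and Hall's marriage theorem, every $\alpha\in\Lambda$ can be assigned an *owner* $j(\alpha)\in\operatorname{supp}\alpha$ so that no variable owns more than $\rho$ monomials. We shall correct each moment by moving the coordinate that owns it. The next lemma supplies the velocities.

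For $B\ge4$, let $\bar\xi$ be obtained by truncating each component of $\xi$ to $[-B,B]$. Every $I_j$ meets $[-1,1]$, so $\bar\xi\in\Xi$. For matrices, $\|\cdot\|$ denotes the largest absolute row sum.

**Lemma 7.** *In each of the three settings there are constants $0<\tau\le1\le V$, depending only on $d$ and $M$, and random variables $b_\alpha$, $\alpha\in\Lambda$, with the following properties.*

1. *$|b_\alpha|\le V$. Moreover, $b_\alpha=0$ unless $|\xi_{j(\alpha)}|\le4$ and $[\xi_{j(\alpha)}-\tau,\xi_{j(\alpha)}+\tau]\subseteq I_{j(\alpha)}$.*
2. *For every $B\ge4$, the matrix $G_{\beta\alpha}=\mathbb E\big[b_\alpha\,(\partial_{j(\alpha)}x^\beta)(\bar\xi)\big]$, indexed by $\beta,\alpha\in\Lambda$, is invertible, and $\|G^{-1}\|\le V$.*
3. *In setting (b), $\mathbb Eb_\alpha b_{\alpha'}=0$ whenever $\alpha$ and $\alpha'$ have the same owner and different supports.*

*Proof.* Let $\tau=1/(16dM)$ and $Q_l=\{t\in[-4,4]:[t-\tau,t+\tau]\subseteq I_l\}$. Fix $\alpha$, and write $S=\operatorname{supp}\alpha$, $j=j(\alpha)$, and $Q=\prod_{l\in S}Q_l$.

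The conditional law of $\xi_l$ given any subset of the other components is a mixture of laws with density at most $M$. By the chain rule, the conditional density of $\xi_S$ given the remaining components $\xi_{-S}$ is therefore at most $M^d$. Also,

$$\mathbb P(\xi_S\notin Q)\le d(4^{-2d}+2M\tau)\le1/4.$$

Hence the event $E=\{\mathbb P(\xi_S\in Q\mid\xi_{-S})\ge1/2\}$ has probability at least $1/2$.

Let $U$ be the vector of all monomials of degree at most $d-1$ in the variables of $S$, and put

$$\Gamma=\mathbb E\big[U(\xi_S)U(\xi_S)^{\mathrm T}\mathbf 1_Q(\xi_S)\mid\xi_{-S}\big].$$

The volume of $\{x\in[-4,4]^S:|c^{\mathrm T}U(x)|\le s\}$ tends to zero with $s$, uniformly over unit vectors $c$. Otherwise, by compactness, a nonzero polynomial would vanish on a set of positive volume. Choose $s=s(d,M)>0$ so that this volume is at most $1/(4M^d)$. On $E$, the smallest eigenvalue of $\Gamma$ is then at least $s^2/4$. Define $b_\alpha=0$ outside $E$, and on $E$ let

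$$b_\alpha=\frac{\mathbf 1_Q(\xi_S)}{\alpha_j\,\mathbb P(E)}\,\big(\Gamma^{-1}U(\xi_S)\big)_{\alpha-e_j}.$$

This satisfies the first assertion. On $E$, the conditional expectation of $b_\alpha\xi_S^\gamma$, for $|\gamma|\le d-1$, equals $1/(\alpha_j\mathbb P(E))$ if $\gamma=\alpha-e_j$, and zero otherwise. Since $\bar\xi_S=\xi_S$ whenever $b_\alpha\ne0$, it follows that

$$G_{\beta\alpha}=\begin{cases}\mathbb E[\bar\xi^{\,\beta-\alpha}\mid E]&\text{if }\beta\text{ agrees with }\alpha\text{ on }S,\\0&\text{otherwise.}\end{cases}\tag{8}$$

Thus $G$ has unit diagonal, and by Hölder's inequality its entries are at most $2$ in absolute value. An off-diagonal entry can be nonzero only if $\alpha$ is the restriction of $\beta$ to a proper subset of its support. Consequently $\|G-I\|\le2^{d+1}$ and $(G-I)^d=0$. The finite Neumann series gives the second assertion.

In setting (b) we make a different choice. Here $\mathbb P(\xi_l\in Q_l\mid\zeta)\ge1/2$ almost surely. The same argument in one variable, conditionally on $\zeta$, gives functions $b_{l,a}$ of $(\xi_l,\zeta)$ that are bounded in terms of $d$ and $M$, vanish for $\xi_l\notin Q_l$, and satisfy

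$$\mathbb E[b_{l,a}\,\xi_l^{a'}\mid\zeta]=\mathbf 1_{\{a=a'\}}\qquad(0\le a,a'\le d-1).$$

Put $b_\alpha=\alpha_j^{-1}\prod_{l\in S}b_{l,(\alpha-e_j)_l}$. By conditional independence, (8) holds with $E$ the whole probability space. For $l\in S\setminus\{j\}$, the $l$th factor has conditional mean zero. If two monomials with owner $j$ have different supports, some $l\ne j$ lies in exactly one of the supports. This proves the third assertion. □

**Theorem 8** (exact matching). *Let $\xi$ be an $M$-diffuse random vector in a box $\Xi$, and let $\Lambda$ have order at most $d$, degree $\Delta$, and density $\rho$. There is a constant $C=C(d,M)$ such that $\Lambda$ is matched by an interior formula with $K$ nodes and equal weights whenever*

$$K\ge\begin{cases}C\rho^4\log(2\Delta)&\text{in setting (a),}\\ C\rho^2\log(2\Delta)&\text{in setting (b),}\\ C\rho^8\log(2\Delta)&\text{in setting (c).}\end{cases}$$

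*Proof.* The constants $C_1,C_2$ below depend only on $d$ and $M$. Let $\theta=1$ in setting (b), and $\theta=2$ in the other settings.

*The starting formula.* We apply Theorem 5 to an enlarged random vector, whose $j$th coordinate is the tuple $(\bar\xi_j,(b_\alpha)_{j(\alpha)=j})$. As $\Omega_j$ we take the set of tuples $(x_j,(b_\alpha)_{j(\alpha)=j})$ such that $x_j\in I_j\cap[-B,B]$, all $|b_\alpha|\le V$, and all $b_\alpha$ vanish unless $[x_j-\tau,x_j+\tau]\subseteq I_j$. The functions to be integrated are

$$x^\beta,\qquad b_\alpha\,\partial_{j(\alpha)}x^\beta\ \ (j(\alpha)\in\operatorname{supp}\beta),\qquad b_\alpha b_{\alpha'}\ \ (j(\alpha)=j(\alpha')),\qquad|x_j|^d,\tag{9}$$

where $\alpha,\alpha',\beta\in\Lambda$ and $1\le j\le n$.

Each function depends on at most $d$ enlarged coordinates, and is bounded by a constant times $B^d$. Each coordinate is used by at most $\Delta+d\rho\Delta+\rho^2+1\le4d\Delta^2$ functions. We obtain nodes $x_1,\dots,x_K\in\Xi$, and numbers $b_{k\alpha}$, for which the average of every function in (9) is within

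$$\eta=C_1B^d\sqrt{\log(2\Delta)/K}$$

of its expectation. The final choice of parameters will ensure $\eta\le1/\rho$.

*Moving the nodes.* For $c\in\mathbb R^\Lambda$, define displacements $z_k(c)\in\mathbb R^n$ and moments $F(c)\in\mathbb R^\Lambda$ by

$$z_{kj}(c)=\sum_{j(\alpha)=j}c_\alpha b_{k\alpha},\qquad F_\beta(c)=\frac1K\sum_{k=1}^K\big(x_k+z_k(c)\big)^\beta.$$

We have $|z_{kj}(c)|\le\rho V\|c\|_\infty$. If $\|c\|_\infty\le\tau/(\rho V)$, as we assume henceforth, the displaced nodes lie in $\Xi$.

The entries of $F'(0)$ are averages of functions of the second type in (9). In row $\beta$, both $F'(0)$ and $G$ vanish outside the at most $d\rho$ columns whose owner belongs to $\operatorname{supp}\beta$. Therefore

$$\|F'(0)-G\|\le d\rho\eta.\tag{10}$$

Next we show that

$$\|F'(c)-F'(0)\|\le C_2\rho^\theta\|c\|_\infty.\tag{11}$$

For $\|c'\|_\infty\le1$, component $\beta$ of $(F'(c)-F'(0))c'$ equals

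$$\int_0^1\frac1K\sum_{k=1}^K\ \sum_{i,j\in\operatorname{supp}\beta}(\partial_i\partial_jx^\beta)\big(x_k+sz_k(c)\big)\,z_{ki}(c)\,z_{kj}(c')\,ds.$$

Each second derivative here is at most $d^22^d(1+\sum_{l\in\operatorname{supp}\beta}|x_{kl}|^d)$ in absolute value, and the average of $|x_{kl}|^d$ over $k$ is at most $1+\eta\le2$. The bound on the displacements now gives (11) with $\theta=2$.

In setting (b), the second derivatives are at most $d^2$ in absolute value. At most $2^d$ monomials have a given support, so the third assertion of Lemma 7 yields

$$\frac1K\sum_kz_{kj}(c)^2\le(2^dV^2\rho+\rho^2\eta)\|c\|_\infty^2\le(2^dV^2+1)\rho\|c\|_\infty^2,$$

and likewise for $c'$. The Cauchy–Schwarz inequality gives (11) with $\theta=1$.

*The correction.* Let $m=(\mathbb E\xi^\beta)_{\beta\in\Lambda}$. Then $\|m-F(0)\|_\infty\le\eta+\kappa$, where $\kappa=\max_\beta|\mathbb E\xi^\beta-\mathbb E\bar\xi^\beta|$ is the truncation error. In settings (a) and (b), take $B=4$, so that $\kappa=0$. In setting (c), with $Z=\max_{l\in\operatorname{supp}\beta}|\xi_l|$,

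$$|\mathbb E\xi^\beta-\mathbb E\bar\xi^\beta|\le2\,\mathbb E[Z^d\mathbf 1_{\{Z>B\}}]\le2B^{-d}\,\mathbb EZ^{2d}\le2dB^{-d}.$$

Put

$$r=\rho^{-\theta}\min\{\tau/V,\ 1/(4VC_2),\ 1/d\}.$$

In setting (c), choose $B$ by $B^d=\max\{4^d,8dV/r\}$, which is $O_{d,M}(\rho^2)$. In all settings we then have $\kappa\le r/(4V)$. We also have $\eta\le r/(4V)$ as soon as $K$ exceeds a suitable constant times $B^{2d}\rho^{2\theta}\log(2\Delta)$. This is the hypothesis on $K$.

Consider the map $T(c)=c+G^{-1}(m-F(c))$ on the ball $\|c\|_\infty\le r$. By (10) and (11),

$$\|T'(c)\|\le V(d\rho\eta+C_2\rho^\theta r)\le\tfrac12,\qquad\|T(0)\|_\infty\le V(\eta+\kappa)\le r/2.$$

Thus $T$ is a contraction of the ball into itself. At its fixed point $F(c)=m$, so the nodes $x_k+z_k(c)$ with weights $1/K$ match $\Lambda$. □

## 5. Lower bounds on the number of scenarios

A positive formula associates with every function $f$ the vector $(\sqrt{w_k}f(x_k))_{k=1}^K$. Prescribed second moments thereby become prescribed inner products in $\mathbb R^K$. The following lemma bounds the dimension needed to realize them. Its proof is the argument of Larsen and Nelson [11], included in the form that we need.

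Let $s$ be an odd positive integer, and let $q\ge\max(2,s^2)$ be an integer. Let $r_1,\dots,r_q$ be independent uniform signs. Given $s$-element sets $S_1,\dots,S_{q^2}\subseteq\{1,\dots,q\}$, let $t_l$ be the majority of the signs $r_i$, $i\in S_l$. Then

$$\mathbb Er_it_l=a\,\mathbf 1_{\{i\in S_l\}},\qquad a=2^{-(s-1)}\binom{s-1}{(s-1)/2}\ge\frac1{2\sqrt s}.$$

**Lemma 9.** *The sets $S_l$ can be chosen so that the following holds. If vectors $y_i,z_l\in\mathbb R^K$ of Euclidean norm at most $2$ satisfy $|\langle y_i,z_l\rangle-\mathbb Er_it_l|\le a/4$ for all $i$ and $l$, then $K\ge(s\log q)/11$.*

*Proof.* It suffices to prove the bound for any $K$ in which such vectors exist for every choice of the sets. Round each $y_i$ to a fixed $(a/24)$-net of the ball of radius $2$. The net can be taken to have at most $(1+96/a)^K\le(193q)^K$ points. Let $Y$ be the $q\times K$ matrix of rounded vectors. Then $\|Yz_l-a\mathbf 1_{S_l}\|_\infty\le a/3$.

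Fix $Y$. Vectors in its range that approximate different vectors $a\mathbf 1_S$ in this way are at least $a/3$ apart in the maximum norm, and have maximum norm at most $4a/3$. The range has dimension at most $K$, so comparison of volumes shows that at most $9^K$ sets $S$ can occur. Counting the sequences of sets gives

$$\binom qs^{q^2}\le(193q)^{Kq}\,9^{Kq^2}.$$

Since $(193q)^{1/q}\le20$ and $\binom qs\ge q^{s/2}$, we obtain $q^{s/2}\le180^K$. □

Prescribing all the products $r_it_l$ would make the density large. The next proof forces their approximate values through a set of moments of small density.

**Theorem 10** (optimality for exact matching). *There is an absolute constant $c>0$ with the following property. For all integers $\rho\ge24$ and $\Delta\ge\rho^{18}$, there are a dimension $n$, a set $\Lambda$ of monomials of order two with density at most $\rho$ and degree at most $\Delta$, and an $8$-diffuse distribution on $[-1,1]^n$, such that every positive formula matching $\Lambda$, with nodes anywhere in $\mathbb R^n$, has*

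$$K\ge c\rho^4\log\Delta.$$

*There is also such an example in setting (b), for which $K\ge c\rho^2\log\Delta$.*

*Proof.* Let $D=\lfloor\rho/4\rfloor$ and $q=\lfloor\sqrt{\Delta/\rho}\rfloor$, and let $s$ be the largest odd integer not exceeding $D^4/1024$. Then $s\ge1$, $q\ge\rho^8\ge s^2$, and $q\ge\Delta^{1/3}$. Take the signs $r_i,t_l$ supplied by Lemma 9.

*The distribution.* A *block* for a sign $t$ consists of the $D$ variables $(t+e_1)/2,\dots,(t+e_D)/2$. Here $e\in[-1,1]^D$ has density proportional to $\exp(-|e_1+\dots+e_D|)$. The vectors $e$ of different blocks are independent of each other and of the signs. The vector $\xi$ consists of one *main* block for each $r_i$ and each $t_l$, and, for every pair $(i,l)$, two *private* blocks, one for $r_i$ and one for $t_l$.

Given the signs and all other variables, a variable has a density on an interval of length one whose logarithm oscillates by at most $2$. This density is less than $8$, so $\xi$ is $8$-diffuse.

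Twice the average of a block equals $t+\bar e$, where $\bar e=(e_1+\dots+e_D)/D$ has mean zero. The sum $e_1+\dots+e_D$ has density proportional to $\exp(-|x|)g(x)$, where $g$, the density of a sum of independent uniform variables, is even and nonincreasing in $|x|$. Its absolute value is therefore stochastically dominated by a standard exponential variable. Hence

$$\nu:=\mathbb E\bar e^{\,2}\le2/D^2,\qquad\text{and so}\qquad2\nu\le\frac1{8\sqrt s}\le\frac a4.\tag{12}$$

*The moments.* Each pair $(i,l)$ has four associated blocks, two main and two private. Prescribe all monomials of order two in their variables, except those with one factor in each of the two main blocks.

Assign each monomial to a private variable that it contains, if there is one, and otherwise to one of its main variables. No variable receives more than $4D$ monomials, so the density is at most $\rho$. A private variable occurs in $4D$ monomials, and a main variable in at most $D+2Dq^2$. Both numbers are at most $\rho q^2\le\Delta$.

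*The inner products.* Consider a positive formula matching $\Lambda$. To each block attach the vector in $\mathbb R^K$ associated with twice its average. Let $y_i,z_l$ be the vectors of the main blocks, and let $y',z'$ be those of the private blocks of the pair $(i,l)$. The prescribed moments give

$$\|y_i\|_2^2=\|z_l\|_2^2=1+\nu,\qquad\|y_i-y'\|_2^2=\|z_l-z'\|_2^2=2\nu,$$

$$\langle y_i,z'\rangle=\langle y',z_l\rangle=\langle y',z'\rangle=\mathbb Er_it_l.$$

Consequently

$$|\langle y_i,z_l\rangle-\mathbb Er_it_l|=|\langle y_i-y',z_l-z'\rangle|\le2\nu\le a/4.$$

Lemma 9 yields $K\ge(s\log q)/11\ge c\rho^4\log\Delta$.

For setting (b), let $e$ be uniform on $[-1,1]^D$, and let $\zeta=(r_1,\dots,r_q)$. Given $\zeta$, the variables are independent with densities at most one. Now $\nu=1/(3D)$, and the second part of (12) holds when $s$ is the largest odd integer not exceeding $9D^2/256$. The rest of the proof is unchanged. □

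The same lemma shows that Theorem 5 has the right order.

**Proposition 11** (optimality for approximate matching). *Let $0<\varepsilon\le1/8$ and $\Delta\ge\varepsilon^{-8}$. There is an instance of Theorem 5 with $d=2$ in which every probability measure on $K$ points of $\Omega$ that integrates all functions to within $\varepsilon$ has $K\ge c\,\varepsilon^{-2}\log\Delta$, where $c>0$ is an absolute constant.*

*Proof.* Let $s$ be the largest odd integer not exceeding $1/(64\varepsilon^2)$, and let $q=\lfloor\sqrt\Delta\rfloor$. Take the signs $r_i,t_l$ of Lemma 9 as coordinates, each with values in $\{-1,1\}$, and take the products $r_it_l$ as the functions. Each coordinate is used at most $q^2\le\Delta$ times. The vectors associated with the coordinates have norm one, and $\varepsilon\le a/4$. Lemma 9 applies. □

## 6. Conclusion

For diffuse distributions on a box with normalized marginals, and for fixed $d$ and $M$, the number of scenarios needed for selective moment matching is bounded in terms of the degree and density of the moment set alone. On the cube, with $d\ge2$ and $M\ge8$, its worst-case order is $\rho^4\log\Delta$ in the range of Theorem 10. In the same range it is $\rho^2\log\Delta$ for factor models. Approximate matching of bounded functions needs no regularity at all.

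The scenarios lie in the box, but not necessarily in the support of the distribution, and they need not reproduce any dependence that was not prescribed. They are suited to the use proposed in [15], in which the integrand is uniformly close to the span of the selected monomials and the constants.

These are existence results. The constants are large, the velocities of Lemma 7 involve conditional moments of the distribution, and no numerical performance is claimed. Two questions remain open. The first is the right order when $\Delta$ is comparable to $\rho$, a range that Theorem 10 does not cover. The second is whether the exponent $8$ for unbounded distributions can be lowered to $4$.
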